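# The Price of Refinement in Piecewise Linear Interpolations of Bounded Variable Products

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the piecewise linear interpolation of $xy$ over a box when triangles may be subdivided but never rearranged. The *ratio* of such a refinement scheme is the limit superior, as $\varepsilon\to0$, of the number of triangles it needs for accuracy $\varepsilon$ divided by the size of an optimal triangulation. First, we prove that every scheme has ratio at least $2$, even if hanging nodes are allowed. We then consider schemes whose steps are midpoint bisections or splits into at least four triangles. These include longest-edge bisection, maximum error bisection and red refinement. For this class, the infimum of all ratios is exactly $3/\ln4\approx2.164$. It is approached, without hanging nodes, by maximum error bisection from suitable initial triangulations. With off-center cuts and hanging nodes, ratios below $2.102$ are possible. Finally, we show that maximum error bisection started from a diagonal of the box has ratio exactly $14\sqrt5/9\approx3.478$.

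**Keywords** Piecewise linear approximations · Nested triangulations · Bisection · Competitive ratio

**Mathematics Subject Classification** 41A05 · 41A44 · 65N50 · 90C20

## 1 Introduction

We are concerned with piecewise linear (pwl.) interpolations of $F(x,y)=xy$ over a box, with the error measured in the maximum norm. Bärmann, Burlacu, Hager and Kutzer [4] showed that their *crossing swords* triangulations need asymptotically at most $\sqrt5/2$ times the optimal number of triangles. They also showed that crossing swords dominates two standard refinement schemes, longest-edge bisection and red refinement.

A crossing swords triangulation, however, is built anew for each accuracy. A refinement scheme has to serve all accuracies with one nested family of meshes. This is what an adaptive solver needs when the final accuracy is not known in advance. We therefore ask how much of the observed loss is due to the particular schemes, and how much is the unavoidable price of nestedness.

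**Contribution.** We measure a scheme by its *ratio*, the asymptotic worst case over all accuracies of its size relative to an optimal triangulation. Every refinement scheme has ratio at least $2$ (Theorem 3.4). The schemes treated in [4] are *midpoint schemes*: each step bisects an edge at its midpoint or splits a triangle into at least four parts. For these we prove the lower bound $3/\ln4$ (Theorem 3.5). This bound is sharp. For every $\delta>0$, we construct an initial triangulation from which maximum error bisection produces conforming meshes and has ratio at most $3/\ln4+\delta$ (Theorem 3.8).

The bound $3/\ln4$ fails once off-center cuts and hanging nodes are both admitted (Proposition 3.9). For unrestricted schemes we place the best ratio between $2$ and $2.102$, but we do not determine it. Lastly, we analyze maximum error bisection started from a diagonal, for which [4] reports only numerical results. Its relative size oscillates asymptotically between $7\sqrt5/9$ and $14\sqrt5/9$ (Theorem 3.11).

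**Literature Review.** Pottmann et al. [15] found the largest triangles on which $xy$ is interpolated with a given error. They determine the leading term of the optimal number of triangles; see also [3]. Non-interpolating versions are treated in [2, 6]. None of these works requires nestedness.

Maximum error bisection is used in mixed-integer nonlinear programming [9]. Related greedy bisection rules are studied in [7, 11]. There, most triangles generated for a quadratic function are shown to become well shaped, and optimal error bounds up to constant factors are proved for smooth strictly convex functions. These results concern particular rules and do not give sharp constants.

The closest precedent for our lower bounds is the theorem of de Bruijn and Erdős [5], by which nested partitions of a circle into arcs lose exactly the factor $1/\ln2\approx1.443$. We borrow from it the averaging over logarithmic scales and the staggering of cell sizes. Applied to areas alone, these ideas give only $1/\ln2$. The new ingredient is a pair of potential functions which show that good shapes cannot be maintained under cuts.

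Maximum error bisection is longest-edge bisection for the indefinite form $xy$. In the Euclidean plane, longest-edge bisection generates finitely many similarity classes [1, 16], whose distribution is described in [10]. Lemma 3.10 shows that finiteness fails for $xy$.

**Structure.** Section 2 defines refinement schemes and their ratio. Section 3.1 contains the lower bounds and Sect. 3.2 the constructions. In Sect. 3.3, we analyze the diagonal start. We compare the schemes in Sect. 3.4 and conclude in Sect. 4.

## 2 Dissections and Refinement Schemes

Shifting and scaling the axes multiplies all interpolation errors by the same factor [4, Lemma 3.3]. Hence, we work on $U=[0,1]^2$.

**Definition 2.1** A *dissection* of a polygon is a finite set of triangles with disjoint interiors whose union is the polygon. It is a *triangulation* if any two triangles meet in a common face or not at all. Its *error* is the largest deviation, over all its triangles $T$, between $F$ and the affine function interpolating $F$ at the vertices of $T$. We write $\mathrm{OPT}(\varepsilon)$ for the least size of a triangulation of $U$ with error at most $\varepsilon$.

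A dissection of a triangle into two triangles joins a vertex to a point of the opposite edge. We call it a *cut*, and a *bisection* if that point is the midpoint.

**Definition 2.2** A *refinement scheme* is a sequence $\mathcal S=(\mathcal T_0,\mathcal T_1,\dots)$ of dissections of $U$ whose errors have infimum zero, where $\mathcal T_{n+1}$ arises by dissecting one triangle of $\mathcal T_n$. Its *output* for $\varepsilon>0$ is the first $\mathcal T_n$ with error at most $\varepsilon$, and $N_{\mathcal S}(\varepsilon)$ is the size of this output.

The scheme is *conforming* if all outputs are triangulations. It is a *midpoint scheme* if each step is a bisection or a dissection into at least four triangles.

Any nested sequence of dissections with errors tending to zero yields a scheme, by treating one triangle at a time. The initial dissection $\mathcal T_0$ is arbitrary.

**Definition 2.3** The *ratio* of a refinement scheme is
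$$\rho(\mathcal S):=\limsup_{\varepsilon\to0}\frac{N_{\mathcal S}(\varepsilon)}{\mathrm{OPT}(\varepsilon)}.$$

Throughout, $x_+:=\max(x,0)$ and $H(p):=-p\ln p-(1-p)\ln(1-p)$.

## 3 Refinement Schemes for the Interpolation of $xy$ over Box Domains

The rest of the article is devoted to the following problem.

**Problem 1** *Determine how small the ratio of a refinement scheme can be.*

The *value* of a segment with difference vector $(\Delta x,\Delta y)$ is $\Delta x\,\Delta y$. The *type* of a triangle $T$ is the unordered triple $(a,b,c)$ of its edge values. Reflection in a coordinate axis changes the signs of all values. We put
$$E(T):=\max(|a|,|b|,|c|),\qquad s(T):=2\,\mathrm{area}(T),\qquad r(T):=s(T)/\sqrt5 .$$

**Lemma 3.1** (Approximation error) [15], [4, Lemma 3.1] *The interpolation error on $T$ equals $E(T)/4$.*

We therefore use the *threshold* $t=4\varepsilon$. If two edge vectors are $(x_1,y_1)$ and $(x_2,y_2)$, then $s^2=(x_1y_2+x_2y_1)^2-4x_1y_1x_2y_2$. In terms of the type, this reads
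$$s^2=(a-b-c)^2-4bc=(b-c)^2-2a(b+c)+a^2. \tag{1}$$

**Lemma 3.2** (Area bound) *Any two edge values $b,c$ of a triangle satisfy*
$$s^2\le4E^2+(|b|+|c|-E)_+^2 .$$
*In particular, $r\le E$.*

**Proof** Let $\sigma=|b|+|c|$ and $\delta=\big||b|-|c|\big|$, so that $\delta\le\min(\sigma,2E-\sigma)$. The numbers $|b-c|$ and $|b+c|$ equal $\sigma$ and $\delta$ in some order. Moreover,
$$(\delta^2+2E\sigma)-(\sigma^2+2E\delta)=(\sigma-\delta)(2E-\sigma-\delta)\ge0.$$
Thus, (1) gives $s^2\le\delta^2+2E\sigma+E^2$. Now use $\delta\le\sigma$ if $\sigma\le E$, and $\delta\le2E-\sigma$ otherwise. $\square$

The inequality $r\le E$ is the bound of [15]. Since $r$ sums to $2/\sqrt5$ over any dissection of $U$, it gives the lower estimate in the known relation
$$\mathrm{OPT}(t/4)=(1+o(1))\,\frac{2}{\sqrt5\,t}. \tag{2}$$
For completeness, Corollary 3.7 proves the upper estimate, independently of Sect. 3.1.

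Next, consider a cut that divides the edge of value $a$ into fractions $p_1$ and $p_2=1-p_1$, where the first part is adjacent to the edge of value $b$. Let $m$ be the value of the new edge. The pieces $T_1,T_2$ have area fractions $p_1,p_2$ and types
$$(p_1^2a,\,b,\,m)\quad\text{and}\quad(p_2^2a,\,c,\,m).$$
Place the new vertex at the origin, and write the vertices of $T$ as $-p_1\mathbf e$, $p_2\mathbf e$ and $\mathbf n$. With $d:=F(\mathbf n+\mathbf e)-F(\mathbf n)-F(\mathbf e)$, we obtain
$$b=p_1^2a+m+p_1d,\qquad c=p_2^2a+m-p_2d,\qquad s^2=d^2-4am, \tag{3}$$
and consequently
$$m=p_2b+p_1c-p_1p_2a. \tag{4}$$
By reflecting $T$ and exchanging the pieces, we can arrange that $a\ge0$ and $d\ge0$.

### 3.1 Lower Bounds for General Schemes and for Midpoint Schemes

We first reduce both lower bounds to an inequality for a single cut.

**Lemma 3.3** (Potential criterion) *Let $0<g\le3/\ln4$, and let $\Phi$ be a function on triangles with $0\le\Phi\le2(E-r)$. Suppose that*
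$$E(T)+\Phi(T_1)+\Phi(T_2)-\Phi(T)\ge g\,r(T)H(p_1) \tag{5}$$
*holds for every cut. Then every refinement scheme has ratio at least $g$. If (5) holds for every bisection, then every midpoint scheme has ratio at least $g$.*

**Proof** The triangles of a scheme $\mathcal S$ form a forest under subdivision. For a triangle $T$ of this forest, follow each branch below $T$ to the first triangle $S$ with $E(S)<E(T)$. These triangles form a finite dissection $\mathcal R(T)$ of $T$, of size $k=k(T)\ge2$. With $\Psi:=\Phi+g\,r\ln r$, we claim that
$$(k-1)E(T)\ge\Psi(T)-\sum_{S\in\mathcal R(T)}\Psi(S). \tag{6}$$
Note that $r(T)\ln r(T)-\sum_S r(S)\ln r(S)$ equals $r(T)$ times the entropy of the area fractions.

**Case $k=2$:** Inequality (6) is (5).

**Case $k\ge4$:** The entropy is at most $\ln k$, and $(k-1)/\ln k\ge3/\ln4$. Hence, (6) follows from $\Phi\ge0$ and
$$(k-1)E(T)-\Phi(T)\ge(k-1)r(T)\ge g\,r(T)\ln k .$$

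**Case $k=3$:** We first show that $\mathcal R(T)$ arises from two successive cuts. For a midpoint scheme this holds by definition, and both cuts are bisections.

In general, the angles of the pieces sum to $3\pi$. The corners of $T$ contribute $\pi$, and every other vertex contributes at least $\pi$. So there are at most two other vertices. One of them subdivides a side of $T$, because $E$ has decreased.

Each undivided side of $T$ is an edge of a piece. If such a piece has its third vertex on the boundary of $T$, it is split off by a cut, as required. Otherwise, there is an interior vertex $O$, and two sides are undivided and carry pieces with apex $O$. The third piece is then spanned by $O$ and the third side. That side is undivided as well, a contradiction.

So $T$ is cut into some $S\in\mathcal R(T)$ and a triangle $T'$, which is cut once more. Each edge of $T'$ is contained in an edge of $T$ or is an edge of $S$. Thus, $E(T')\le E(T)$, and adding (5) for the two cuts gives (6).

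Now fix $t<1$. Starting from $\mathcal T_0$, replace triangles $T$ by $\mathcal R(T)$ as long as $E(T)>t$, and call the result $\mathcal L(t)$. The output for $\varepsilon=t/4$ refines $\mathcal L(t)$. Therefore, summing over the replaced triangles,
$$n(t):=\sum(k(T)-1)\le|\mathcal L(t)|\le N_{\mathcal S}(t/4).$$
Suppose that $tN_{\mathcal S}(t/4)\le\lambda$ for all small $t$. Since $E\le1$ for all triangles in $U$,
$$\sum(k(T)-1)E(T)=t\,n(t)+\int_t^1n(\tau)\,d\tau\le\lambda\ln\frac1t+O(1).$$
On the other hand, (6) telescopes. Every $S\in\mathcal L(t)$ satisfies $r(S)\le t$ and $\Phi(S)\le2t$, so
$$\sum(k(T)-1)E(T)\ge\sum_{T\in\mathcal T_0}\Psi(T)-2t|\mathcal L(t)|+\frac{2g}{\sqrt5}\ln\frac1t\ge\frac{2g}{\sqrt5}\ln\frac1t-O(1).$$
Hence, $\lambda\ge2g/\sqrt5$, and (2) gives $\rho(\mathcal S)\ge g$. $\square$

**Theorem 3.4** (General lower bound) *Every refinement scheme has ratio at least $2$.*

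**Proof** We apply Lemma 3.3 with $g=2$ and $\Phi=\frac{17}{29}(E-r)$. For a cut of $T$, put
$$e_i=E(T_i),\quad \sigma=e_1+e_2,\quad p=\min(p_1,p_2),\quad \bar p=1-p,\quad \kappa=p^2+\bar p^2 .$$
With $E=E(T)$ and $s=s(T)$, inequality (5) becomes
$$12E+17\sigma\ge\frac{58}{\sqrt5}\,s\,H(p). \tag{7}$$

**A second area bound.** Assume $a,d\ge0$, and let $\mu=-m$. Then $s^2=d^2+4a\mu$ and $\mu\le\min(e_1,e_2)$. From (3), we get
$$d=b-c+(p_2-p_1)a\le\sigma+(p_2-p_1)a$$
and
$$d=p_2a-\frac{\mu+c}{p_2}\le p_2a+\frac{\sigma-2\mu}{p_2}.$$
The two bounds agree at $\mu_0=p_1(\sigma+p_2a)/2$. If $\mu\le\mu_0$, the first one yields
$$s^2\le(\sigma+(p_2-p_1)a)^2+4a\mu_0=(\sigma+p_2a)^2+p_1^2a^2=:Q.$$
If $\mu_0<\mu\le\sigma/2$, the second one bounds $s^2$ by a convex function of $\mu$. This function equals $Q$ at $\mu_0$ and $Q-(\sigma-p_1a)^2$ at $\sigma/2$. In both cases,
$$s^2\le Q\le(\sigma+\bar pa)^2+p^2a^2. \tag{8}$$
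Moreover, $a\le\min(E,\sigma/\kappa)$, because $p_i^2a\le e_i$.

**Reduction to three values of $\sigma$.** Normalize $E=1$.

- For $\sigma\le\kappa$, inequality (8) gives $s\le\frac\sigma\kappa\sqrt{(\kappa+\bar p)^2+p^2}$, while $12+17\sigma\ge\frac\sigma\kappa(12+17\kappa)$.
- For $\kappa\le\sigma\le1+p$, inequality (8) gives $s\le\sqrt{(\sigma+\bar p)^2+p^2}$.
- For $1+p\le\sigma\le2$, Lemma 3.2 gives $s\le\sqrt{4+(\sigma-1)^2}$.
- For $\sigma\ge2$, we use $s\le\sqrt5$.

The second and third bounds are convex in $\sigma$. It therefore suffices to check (7), with $s$ replaced by these bounds, at $\sigma=\kappa$, $\sigma=1+p$ and $\sigma=2$. The last case reads $46\ge58H(p)$, which holds since $H\le\ln2$.

For the other two, write $p=\frac12-v$ with $0\le v<\frac12$. As $H''\le-4$, we have $H(p)\le\ln2-2v^2$ and hence $29H(p)\le20.102-58v^2$.

**Case $\sigma=\kappa$:** The left side of (7) is $20.5+34v^2$. Furthermore,
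$$\tfrac45\big((\kappa+\bar p)^2+p^2\big)=(1+0.4v+2.4v^2)^2-0.16v^2(1-4v)^2 .$$
So the right side is at most
$$(20.102-58v^2)(1+0.4v+2.4v^2)\le20.102+8.05v-9.7v^2 .$$
The difference $0.398-8.05v+43.7v^2$ has negative discriminant and is thus positive.

**Case $\sigma=1+p$:** The left side is $37.5-17v$. We have $4+p^2=\frac{17}4\big(1-\frac4{17}(v-v^2)\big)$ and $\sqrt{17/5}<1.844$. Using $0\le v-v^2\le\frac14$, we bound the right side by
$$1.844\,(20.102-58v^2)\big(1-\tfrac2{17}(v-v^2)\big)\le37.07-4.36v-99v^2 .$$
The difference $0.43-12.64v+99v^2$ again has negative discriminant. $\square$

For bisections, a potential that involves all three edges gives the sharp constant.

**Theorem 3.5** (Lower bound for midpoint schemes) *Every midpoint scheme has ratio at least $3/\ln4$.*

**Proof** Let $L(T):=|a|+|b|+|c|$ and
$$\Phi:=\tfrac12(E-r)+\tfrac12(L-3r)_+ .$$
Since $L\le3E$, we have $0\le\Phi\le2(E-r)$. Consider a bisection of $T$, and put $e_i=E(T_i)$ and $J=E+e_1+e_2$. For $g=3/\ln4$, inequality (5) is equivalent to
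$$J+\big(L(T_1)-\tfrac32r\big)_++\big(L(T_2)-\tfrac32r\big)_+\ge\max(3r,L),$$
where $E,r,L$ refer to $T$. Clearly, $J\ge|a|+|b|+|c|=L$. It remains to prove, for a suitable numbering of the pieces, that
$$J\ge3r\qquad\text{or}\qquad K:=J+L(T_2)\ge\tfrac92r. \tag{9}$$

Assume $a,d\ge0$, and set $u=a/4$, $\mu=-m$, $z=d/2$ and $w=|u-\mu|$. By (3),
$$\{|b|,|c|\}=\{z+w,\,|z-w|\},\qquad r^2=\tfrac45(z^2+4u\mu).$$
Let $T_2$ be the piece that inherits the edge of absolute value $z+w$. Then $E,e_2\ge z+w$ and $e_1\ge z-w$, so $J\ge3z$. This proves (9) if $\mu\le0$.

Otherwise, normalize $u+\mu=1$. Then
$$r^2=\tfrac45(1+z^2-w^2),\quad E\ge4u\ge2-2w,\quad e_1,e_2\ge\tfrac{1+w}2,\quad L(T_2)=1+z+w .$$
If $z\ge2$, then $r\le z$, and again $J\ge3r$. If $z\le\frac14$, we use $J\ge3-w$. The Cauchy–Schwarz inequality gives $(3r+w)^2\le\frac{41}5(1+z^2)<9$, so $J\ge3r$.

For the remaining $z$, we bound $K$ as in the following table. The entries $\frac{1+z}3$ and $\frac{4+z}3-w$ are convex combinations of the two bounds available for $e_1$ and for $E$, respectively.

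| Range of $z$ | $E\ge$ | $e_1\ge$ | $e_2\ge$ | $K\ge$ |
|---|---|---|---|---|
| $[\frac14,\frac12]$ | $2-2w$ | $\frac{1+w}2$ | $\frac{1+w}2$ | $4+z$ |
| $[\frac12,\frac23]$ | $2-2w$ | $\frac{1+z}3$ | $z+w$ | $\frac{10+7z}3$ |
| $[\frac23,\frac32]$ | $2-2w$ | $z-w$ | $z+w$ | $3+3z-w$ |
| $[\frac32,2]$ | $\frac{4+z}3-w$ | $z-w$ | $z+w$ | $\frac{7+10z}3$ |

Let $\ell(z)$ be the entry in the last column, without the term $-w$ in the third row. We have
$$\big(\tfrac92r\big)^2\le\tfrac{81}5(1+z^2),\qquad\big(\tfrac92r+w\big)^2\le\tfrac{86}5(1+z^2),$$
the latter by Cauchy–Schwarz. Thus, it suffices that $\ell(z)^2/(1+z^2)$ is at least $\frac{86}5$ in the third row and at least $\frac{81}5$ in the others. Since $\sqrt{1+z^2}$ is convex, only the endpoints need to be checked. Row by row, the quotients there are
$$\big(17,\tfrac{81}5\big),\quad\big(\tfrac{81}5,\tfrac{1936}{117}\big),\quad\big(\tfrac{225}{13},\tfrac{225}{13}\big),\quad\big(\tfrac{1936}{117},\tfrac{81}5\big).$$
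All of them are large enough. This proves (9), and Lemma 3.3 applies. $\square$

### 3.2 Staggered Strips: Approaching the Ratio $3/\ln4$

To match Theorem 3.5, we keep a standard refinement rule and only change the initial triangulation.

---

**Algorithm 1:** Maximum error bisection

**Input:** A triangulation $\mathcal T_0$ of $U$ and an accuracy $\varepsilon>0$.

1. Select a triangle $T$ for which $E(T)$ is largest.
2. If $E(T)\le4\varepsilon$, return the current dissection.
3. Otherwise, bisect an edge of $T$ whose absolute value is $E(T)$, and go to Step 1.

---

Ties are broken by any fixed rule.

**Lemma 3.6** *Algorithm 1 defines a conforming midpoint scheme. At threshold $t$, it divides each $T\in\mathcal T_0$ into at most $1+14E(T)/t$ triangles.*

**Proof** Let $T$ have type $(a,b,c)$, where $a$ is the value of the edge to be bisected. Put $W(T):=\max(|b+c|,s)$. Then $W\le\sqrt5E$. If $a>0$, then (1) gives $s^2\ge a(a-2(b+c))$. Together with $|b+c|\le2a$, this implies $a\le3W$ and $-(b+c)\le s$. For either sign of $a$, we thus have
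$$E\le3W,\qquad-\operatorname{sgn}(a)(b+c)\le s. \tag{10}$$

A child $T'$ has type $(a/4,m,y)$ with $y\in\{b,c\}$, and $a/4+m=(b+c)/2$ by (4). Write this type as $(a',b',c')$, where $a'$ is bisected next, and let $\eta=\operatorname{sgn}(a')$. Since $\eta y\le E(T')$,
$$\eta(b'+c')=\eta(a/4+m+y)-E(T')\le|b+c|/2 .$$
By (10), also $-\eta(b'+c')\le s(T')=s/2$. Hence, $W(T')\le W(T)/2$. After $n$ bisections, every descendant of $T$ therefore has $E\le7\cdot2^{-n}E(T)$. This proves termination and the bound on the number of triangles.

An edge of a triangle is eventually bisected if and only if its absolute value exceeds $t$. Consider an interior edge of $\mathcal T_0$ or a newly inserted edge, with value $q$. It is initially a full edge on both of its sides. In the output, it is therefore divided from both sides into the same $2^j$ equal parts, where $j\ge0$ is minimal with $4^{-j}|q|\le t$. So the output is a triangulation. $\square$

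For $\beta>0$, choose $\xi>0$ with $1/\xi-\xi=\beta$. The triangle with vertices $(0,0)$, $(1,1)$ and $(\xi,-1/\xi)$ has type $(\beta,1,-1)$ and $s=\sqrt{\beta^2+4}$. Scale it by $h>0$, and triangulate the plane by its translates and point reflections. Intersect this triangulation with $U$, and divide the clipped cells by diagonals.

We obtain a triangulation $\mathcal G_{\beta,h}$ of $U$. It has at most $2/(h^2\sqrt{\beta^2+4})$ *regular* triangles, of type $h^2(\beta,1,-1)$. For fixed $\beta$, it has $O(1/h)$ further *boundary* triangles, each with $E=O(h^2)$.

**Corollary 3.7** *We have $\mathrm{OPT}(t/4)\le2/(\sqrt5t)+O(t^{-1/2})$. In particular, (2) holds.*

**Proof** Apply Algorithm 1 to $\mathcal G_{1,\sqrt t}$. The regular triangles remain unchanged. Each boundary triangle yields $O(1)$ triangles by Lemma 3.6. $\square$

All regular triangles of $\mathcal G_{\beta,h}$ are refined at the same thresholds, which causes large jumps in size. To spread these jumps out, fix $M\in\mathbb N$ and divide $U$ into vertical strips of widths
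$$\omega_j=\frac1{j\Lambda}\quad(j=M,\dots,4M-1),\qquad\Lambda=\sum_{j=M}^{4M-1}\frac1j .$$
Place a horizontally compressed copy of $\mathcal G_{\beta,h}$ in each strip, and mirror every second copy so that neighboring copies match. We call the resulting triangulation $\mathcal G_{\beta,h,M}$ *staggered strips*.

**Theorem 3.8** *For every $\delta>0$, there are $\beta,h,M$ such that Algorithm 1 started from $\mathcal G_{\beta,h,M}$ has ratio at most $3/\ln4+\delta$. Consequently, the infimum of the ratios of midpoint schemes is $3/\ln4$, with or without the requirement of conformity.*

**Proof** Let $1<\beta<4$ and $\lambda>0$. By (4), both children of a triangle of type $\pm\lambda(\beta,1,-1)$ have type $\pm\lambda(1,\beta/4,-\beta/4)$. All four grandchildren have type $\pm\frac\lambda4(\beta,1,-1)$. This is the cycle of newest vertex bisection [12].

The successive generations thus have $E=\lambda\beta,\ \lambda,\ \lambda\beta/4,\ \lambda/4,\dots$ At a threshold $t<\lambda$, the triangle is divided into exactly $\frac\lambda t\psi(t/\lambda)$ parts, where
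$$\psi(4x)=\psi(x),\qquad\psi(x)=\begin{cases}2x,&1\le x<\beta,\\x,&\beta\le x<4.\end{cases}$$

In strip $j$, the regular triangles have $\lambda=\omega_jh^2$. The values $E$ of all boundary triangles sum to $O(h)$, uniformly in $M$. By Lemma 3.6, as $t\to0$,
$$t\,N_{\mathcal S}(t/4)\le\frac2{\sqrt{\beta^2+4}}\cdot\frac1\Lambda\sum_{j=M}^{4M-1}\frac{\psi(jt\Lambda/h^2)}j+O(h)+o(1).$$
For every $x>0$, the function $y\mapsto\psi(xy)/y$ has integral $\beta+2$ over $[1,4]$. Its total variation there is bounded independently of $x$. So the sum is a Riemann sum equal to $\beta+2+O(1/M)$, uniformly in $t$. Also, $\Lambda=\ln4+O(1/M)$. With (2), we obtain
$$\rho(\mathcal S)\le\frac{\sqrt5\,(\beta+2)}{\sqrt{\beta^2+4}\,\ln4}+O(1/M)+O(h).$$
The first term tends to $3/\ln4$ as $\beta\to1$. We choose $\beta$ first, and then $M$ and $h$. The last assertion follows from Theorem 3.5 and Lemma 3.6. $\square$

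Theorem 3.5 does not extend to all refinement schemes. The following rule is an affine image of Pólya's subdivision of a right triangle by its altitude [14].

**Proposition 3.9** *For every $\delta>0$, there is a refinement scheme, with hanging nodes allowed, whose ratio is at most $\sqrt2/H(2/5)+\delta$. Here, $\sqrt2/H(2/5)<2.102$.*

**Proof** In a triangle whose type $(a,b,c)$ is a multiple of $(3,2,-3)$ or of $(25,6,-9)$, cut the edge $a$ with $p_1=2/5$. By (4), the types of the pieces are
$$(3,2,-3)\ \to\ \tfrac2{25}(25,6,-9),\ \ -\tfrac3{25}(25,6,-9),$$
$$(25,6,-9)\ \to\ 2(3,2,-3),\ \ -3(3,2,-3).$$
Let $f(x)$ be the number of cuts needed for the type $\pm\lambda(3,2,-3)$ at threshold $t=3\lambda/x$. Then $f(x)=0$ for $x\le1$, and
$$f(x)=2\cdot\mathbf 1_{x>1}+\mathbf 1_{x>3/2}+f\big(\tfrac{4x}{25}\big)+2f\big(\tfrac{6x}{25}\big)+f\big(\tfrac{9x}{25}\big).$$
This is a renewal equation for $e^{-v}f(e^v)$. Its inhomogeneous term is directly Riemann integrable with integral $8/3$. Its step distribution has mean $2H(2/5)$ and is non-arithmetic, since $\ln\frac25/\ln\frac35$ is irrational. By the key renewal theorem [8, Sect. XI.1], the solution converges to the integral divided by the mean. That is, $f(x)/x\to4/(3H(2/5))$.

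As $r=\sqrt8\,\lambda$, the triangle is divided into $(\sqrt2/H(2/5)+o(1))\,r/t$ parts. Now start from $\mathcal G_{2/3,h}$ and always process a triangle with largest $E$. Use the above rule inside regular triangles and maximum error bisection inside boundary triangles. By Lemma 3.6, the latter add only $O(h)$ to the ratio. $\square$

### 3.3 Approximation Quality of Maximum Error Bisection Starting with a Diagonal

As in [4], let $\mathcal T_2^*$ be the triangulation of $U$ by one diagonal. Generation $n$ consists of the $2^{n+1}$ triangles obtained from it by $n$ successive maximum error bisections. We *normalize* their types by the factor $3\cdot2^n$ and identify types that differ only in overall sign. With $\theta=(-\frac12)^k$, define
$$\begin{aligned}
A_k&=(2+\theta,\ 0,\ -1+\theta)&&(k\ge1),\\
B_k&=(2+\theta,\ 2+4\theta,\ -1+\theta)&&(k\ge2),\\
C_k&=(4+2\theta,\ 1+2\theta,\ 0)&&(k\ge2\text{ even}),\\
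D_k&=(4-16\theta,\ 1-\theta,\ -9\theta)&&(k\ge4\text{ even}),\\
G_k&=(2+4\theta,\ 9\theta,\ -1+\theta)&&(k\ge3).
\end{aligned}$$
For $k=2$, the formula for $G_k$ gives the type $B_2$, and we read $G_2$ as $B_2$.

**Lemma 3.10** *All triangles of generation $1$ have normalized type $A_1$. The children of each type are given by*
$$\begin{aligned}
A_k&\to A_{k+1},B_{k+1},&C_k&\to A_k,B_k,\\
B_k&\to A_{k-1},C_k\quad(k\text{ even}),\qquad&D_k&\to B_{k-1},G_{k-1},\\
B_k&\to D_{k+1},G_{k+1}\quad(k\text{ odd}),&G_k&\to B_{k-1},G_{k-1}.
\end{aligned}$$
*In particular, infinitely many pairwise non-proportional types occur.*

**Proof** By (4), bisecting $a$ in the normalized type $(a,b,c)$ gives the normalized types
$$(a/2,\ 2b,\ b+c-a/2)\quad\text{and}\quad(a/2,\ 2c,\ b+c-a/2).$$
Generation $0$ has type $(3,0,0)$, whose children have type $A_1$. In each listed type, the first entry is largest in absolute value, except in $B_k$ with $k$ even, where the second one is. The only tie for the maximum occurs in $A_1=(\frac32,0,-\frac32)$, and there both choices agree up to sign. The rules now follow by substitution, since increasing $k$ by one replaces $\theta$ by $-\theta/2$. All $A_k$ occur, and they are pairwise non-proportional. $\square$

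**Theorem 3.11** *Let $\mathcal S$ be Algorithm 1 started from $\mathcal T_2^*$. Then*
$$\liminf_{\varepsilon\to0}\frac{N_{\mathcal S}(\varepsilon)}{\mathrm{OPT}(\varepsilon)}=\frac{7\sqrt5}9,\qquad\rho(\mathcal S)=\frac{14\sqrt5}9 .$$

**Proof** Passing to either child with probability $\frac12$ defines a Markov chain on the symbols of Lemma 3.10. Its distribution at time $n$ gives the proportions of the symbols in generation $n$. Every symbol can be reached from $A_1$. Every symbol also leads to some $G_k$, and from there through $G_3$ and $B_2$ to $A_1$. So the chain is irreducible.

Substitution into the rules shows that the following weights form an invariant measure, once the weights of $A_1$, $B_2$ and $C_2$ are changed to $4$, $8$ and $4$.

| | $A_k$ | $B_k$ | $C_k$ | $D_k$ | $G_k$ |
|---|---|---|---|---|---|
| $k$ even | 4 | 6 | 3 | 3 | 5 |
| $k$ odd | 5 | 6 | – | – | 4 |

This measure has infinite mass. An irreducible chain with such a measure is not positive recurrent, and so the probability of each state tends to zero [13, Sects. 1.7–1.8]. Hence, the index $k$ tends to infinity in probability.

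Let $\pi_n$ be the proportion of $B$-symbols in generation $n$. A $B$-symbol has no $B$-child, and every other symbol except $G_3$ has exactly one. Thus, $\pi_{n+1}=(1-\pi_n)/2+o(1)$, which implies $\pi_n\to\frac13$. The joint proportion of $C$- and $D$-symbols is $\pi_{n-1}/2$ and tends to $\frac16$.

As $k\to\infty$, the normalized value of $E$ tends to $4$ for $C_k,D_k$ and to $2$ for $A_k,B_k,G_k$. It always lies in $[\frac32,\frac92]$. Fix $x\in(2,4)$, and let $t=x2^{-n}/3$ with $n\to\infty$. Then Algorithm 1 bisects

- all triangles of the generations up to $n-2$,
- a proportion $1-o(1)$ of generation $n-1$,
- a proportion $\frac16+o(1)$ of generation $n$,
- a proportion $o(1)$ of generation $n+1$, and no later triangles.

So the output has $2^{n+1}(\frac76+o(1))$ triangles. By (2), its size divided by $\mathrm{OPT}(t/4)$ tends to $7\sqrt5\,x/18$.

Finally, let $\delta>0$. There is a finite set of values $x\in(2,4)$ such that every small threshold lies between two thresholds of the above form whose quotient is at most $1+\delta$. Since $N_{\mathcal S}$ is monotone, the limit inferior and the limit superior are the infimum and the supremum of $7\sqrt5\,x/18$ over $(2,4)$. $\square$

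### 3.4 Comparison of the Refinement Schemes

Longest-edge bisection and red refinement attain the factors $\sqrt5/2$ and $\sqrt5$ at special accuracies [4, Sect. 3.3]. Their size quadruples as soon as $\varepsilon$ drops below one of these accuracies. Table 1 lists the resulting ratios next to our results.

**Table 1** Asymptotic worst-case size relative to an optimal triangulation

| Method | Ratio |
|---|---|
| Red refinement from $\mathcal T_2^*$ | $4\sqrt5\approx8.944$ |
| Longest-edge bisection from $\mathcal T_2^*$ | $2\sqrt5\approx4.472$ |
| Maximum error bisection from $\mathcal T_2^*$ | $14\sqrt5/9\approx3.478$ |
| Infimum over midpoint schemes, conforming or not | $3/\ln4\approx2.164$ |
| Infimum over all conforming schemes | in $[2,\ 3/\ln4]$ |
| Infimum over all schemes | in $[2,\ 2.102]$ |
| Crossing swords (not nested) | $\sqrt5/2\approx1.118$ |

Among the three schemes that start from a diagonal, maximum error bisection has the best ratio. Unlike longest-edge bisection, however, it asymptotically never comes closer to crossing swords than a factor of $14/9$. For a box of area $12$ and the accuracies $1$, $0.5$, $0.25$, $0.1$ and $0.05$, Lemma 3.10 gives $4$, $20$, $20$, $76$ and $116$ triangles. These are the numbers reported in [4, Table 1].

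## 4 Conclusion

Nestedness costs at least a factor of two in the asymptotic worst case of the pwl. interpolation of $xy$. In particular, no refinement scheme can match crossing swords at all small accuracies. For midpoint schemes, the price is exactly $3/\ln4$, and maximum error bisection comes arbitrarily close to it from a suitable initial triangulation.

The exact price for unrestricted schemes remains open. So does the question whether a conforming scheme can beat $3/\ln4$, since our only construction below this value allows hanging nodes.
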